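# A Sharp Bandwidth Threshold for Source Separation using Gaussian Mixtures on Equally Spaced Knots

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent Component Analysis can be carried out by maximum likelihood, with each source density modeled as a Gaussian mixture on known knots under moment constraints. We ask how the bandwidth $\sigma$ must be related to the spacing $h$ of equally spaced knots. Every such mixture contains a periodic factor that does not depend on its weights, and this factor adds a rough random term to the likelihood of the unmixing matrix. We determine its effect for sources that are bounded variables plus Gaussian noise and have distinct positive third moments. The parameter set is compact, $h\asymp T^{-\alpha}$ for sample size $T$, $\sigma\to0$, and $\sigma/h$ is bounded below. For $0<\alpha<1/4$ the off-diagonal unmixing errors are asymptotically normal, and they attain the Cramér–Rao bound if and only if $2\pi^2\sigma^2/h^2-\log(1/h)\to\infty$. If $\sigma/h$ is fixed, as in a standard tuning rule, their order is $T^{\alpha-1/2}$ for $0<\alpha<1/4$ and $T^{-1/4+o(1)}$ for $1/4<\alpha<1/2$. For $\alpha<1/4$, subtracting an explicit term from the log-likelihood restores the root-$T$ rate at every fixed ratio.

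*Keywords:* Efficiency; Mixture Sieve; Partition of Unity; Theta Function

## 1 Introduction

Independent Component Analysis (ICA) recovers hidden signals from observed linear combinations of them. In the noise free model one observes independent copies $X_1,\ldots,X_T$ of

$$X=A_0S, \tag{1}$$

where $A_0$ is a nonsingular $m\times m$ matrix, $m\ge2$, and $S=(s_1,\ldots,s_m)^\top$ has independent components with unknown densities. The target is the unmixing matrix $W_0=A_0^{-1}$.

Several methods estimate the densities together with $W_0$. Chen and Bickel (2006) obtained an efficient estimator by fitting the score functions with B-splines. Samworth and Yuan (2012) proved consistency of maximum likelihood over log-concave densities, and Fiorentini and Sentana (2023) studied pseudo-likelihoods based on finite normal mixtures. Eloyan and Ghosh (2011) identify the sources through their first three moments and fit Gaussian mixtures with known knots and a known common bandwidth, so that only the weights are estimated. They state a consistency theorem, without a rate, under the condition that the Kullback–Leibler discrepancy (KLD) of the fitted densities tends to zero.

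That approach requires a rule linking the bandwidth $\sigma$ to the knot spacing $h$. Komárek et al. (2005) take $\sigma=2h/3$. Eloyan and Ghosh cite that paper for their starting values, although their printed formula applies the factor to $\sigma^2$. We show that the two readings lead to different rates of convergence.

It is known in approximation theory that Gaussians on a lattice with fixed $\sigma/h$ leave a small oscillating error that does not vanish with $h$ (Maz'ya and Schmidt, 1996). Kernels whose translates sum to one avoid this error, and Thévenaz and Unser (2000) used such kernels to estimate mutual information in image registration. We are not aware of earlier work on the effect of this error on the Euclidean parameter of a semiparametric model. The effect differs from the loss of root-$T$ consistency caused by too many nuisance parameters (Andresen, 2014), since it appears however small the exponent $\alpha$ in $h\asymp T^{-\alpha}$ is.

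In this paper we first isolate the oscillation as an exact factor of the likelihood. We then derive the limit law of the moment-constrained estimator for $\alpha<1/4$, which gives a sharp threshold for $\sigma/h$. Next we show that, at a fixed ratio, the error saturates at order $T^{-1/4+o(1)}$ for $1/4<\alpha<1/2$. Finally, we give a corrected likelihood and report the size of the constants. The conditions on the sources are stated in Section 3, and all proofs are in the appendices.

## 2 The Ripple of a Mixture on Equally Spaced Knots

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. For knots $\mu_k=kh$ and a probability vector $\theta$, write

$$f_\theta(y)=\sum_k\theta_k\phi_\sigma(y-\mu_k),\qquad \rho=\sigma/h,\qquad \eta=e^{-2\pi^2\rho^2}.$$

By Poisson summation, the translates of the kernel add up to the theta function

$$\Theta_\rho(x)=\sum_{k\in\mathbb Z}\phi_\rho(x-k)=1+2\sum_{n\ge1}\eta^{n^2}\cos(2\pi nx).$$

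We call $\xi=\log\Theta_\rho$ the *ripple* and put $\bar\xi=\int_0^1\xi$.

**Theorem 2.1.** *For every $\theta$, the function $g_\theta(y)=f_\theta(y)/\Theta_\rho(y/h)$ is a probability density. Consequently, if $\rho$ is fixed, then for every density $f$,*

$$\liminf_{h\to0}\ \inf_\theta\int f\log(f/f_\theta)\ \ge\ -\bar\xi\ >\ 0 .$$

The proof is given in Appendix A. Thus the KLD condition of Eloyan and Ghosh cannot hold at a fixed ratio. The discrepancy is only about $\eta^2$, but the factorization has a larger consequence. For each row $w$ of a candidate unmixing matrix,

$$\sum_i\log f_\theta(w^\top X_i)=\sum_i\log g_\theta(w^\top X_i)+\sum_i\xi(w^\top X_i/h). \tag{2}$$

No choice of weights alters the last sum. For smooth sources its mean is almost constant in $w$, so it carries no signal. Its fluctuations have size $\eta\sqrt T$ and vary over distances of order $h$. This suggests that the relevant quantity is

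$$\lambda_T^2=h^{-2}\int_0^1\xi'(x)^2\,dx .$$

When $\rho$ is bounded away from zero we have $\lambda_T\asymp\eta/h$. When $\rho\to\infty$ we have $\lambda_T^2\sim8\pi^2\eta^2/h^2$.

## 3 The Semiparametric Estimator and Its Rate of Convergence

The following conditions are assumed from now on.

1. $s_j=u_j+\tau_jz_j$, where $\tau_j>0$, $u_j$ is bounded, $z_j$ is standard normal, and all these variables are independent. Also $E(s_j)=0$, $E(s_j^2)=1$, and $\gamma_j=E(s_j^3)$ satisfies $0<\gamma_1<\cdots<\gamma_m$.
2. $W$ ranges over a compact set of nonsingular matrices with $W_0$ in its interior.
3. The knots are the points $\mu_k=kh$ with $|\mu_k|\le R=\log T$, where $h\asymp T^{-\alpha}$ and $0<\alpha<1/2$. The bandwidth satisfies $\sigma\to0$ and $\rho\ge\rho_0$ for a constant $\rho_0>0$.

Condition 1 includes finite normal mixtures whose components share a variance. Such sources are very smooth, so the slow rates below are not caused by rough densities.

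The weights $\theta=(\theta_1,\ldots,\theta_m)$ are probability vectors satisfying the constraints of Eloyan and Ghosh, with weak inequalities so that a maximum exists:

$$\sum_k\theta_{jk}\mu_k=0,\qquad \sum_k\theta_{jk}\mu_k^2=1-\sigma^2,\qquad 0\le\sum_k\theta_{1k}\mu_k^3\le\cdots\le\sum_k\theta_{mk}\mu_k^3. \tag{3}$$

Let $(\widehat W,\widehat\theta)$ be any measurable maximizer, subject to (3), of

$$L(W,\theta)=\log|\det W|+\frac1T\sum_{i=1}^T\sum_{j=1}^m\log f_{\theta_j}(w_j^\top X_i),$$

where $w_j^\top$ is the $j$th row of $W$. Put $\Delta=\widehat WA_0-I$. We show in Appendix B that $\Delta\to0$ in probability. The Amari error of $\widehat WA_0$ is then $m^{-1}\sum_{j\ne k}|\Delta_{jk}|\{1+o_p(1)\}$, so the off-diagonal entries measure the quality of the separation.

Let $p_j$ be the density of $s_j$, let $\ell_j=\log p_j$, and define

$$J_j=E\{\ell_j'(s_j)^2\},\qquad \mathcal I_{jk}=\begin{pmatrix}J_j&1\\1&J_k\end{pmatrix}.$$

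The sources are nongaussian, so $J_j>1$ and $\mathcal I_{jk}$ is positive definite. Its inverse is the Cramér–Rao bound for $\sqrt T(\Delta_{jk},\Delta_{kj})$ when the source densities are known.

**Theorem 3.1.** *Suppose $0<\alpha<1/4$, and let $V_{jk}=\mathcal I_{jk}^{-1}+\lambda_T^2\,\mathcal I_{jk}^{-2}$. Then the vectors*

$$\sqrt T\,V_{jk}^{-1/2}(\Delta_{jk},\Delta_{kj})^\top,\qquad j<k,$$

*converge jointly in distribution to independent standard bivariate normal vectors.*

The proof is given in Appendix C. The sequence $\lambda_T$ may tend to zero, remain bounded or diverge. Since $\lambda_T\asymp\eta/h$, the threshold follows at once.

**Corollary 3.2.** *Suppose $0<\alpha<1/4$, and let $c_T=2\pi^2\rho^2-\log(1/h)$.*

(i) *The off-diagonal entries of $\Delta$ attain the Cramér–Rao bound if and only if $c_T\to\infty$.*

(ii) *They are $O_p(T^{-1/2})$ if and only if $c_T$ is bounded below. If $c_T\to c\in\mathbb R$, the limiting covariance is $\mathcal I_{jk}^{-1}+8\pi^2e^{-2c}\,\mathcal I_{jk}^{-2}$.*

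(iii) *If $\rho$ is fixed, their exact order is $T^{\alpha-1/2}$.*

The rule $\sigma^2=2h/3$ falls under (i), and the rule $\sigma=2h/3$ falls under (iii). Consistent density estimation does not secure the root-$T$ rate. Whenever $\rho\to\infty$, the fitted densities are Hellinger consistent by Lemmas B.1 and B.3, yet $c_T$ may tend to $-\infty$.

At a fixed ratio the error in (iii) reaches the knot spacing when $\alpha=1/4$. Beyond that point the ripple cannot be linearized, and the rate no longer depends on $\alpha$.

**Theorem 3.3.** *Suppose $\rho$ is fixed and $1/4<\alpha<1/2$. For every $\epsilon>0$, with probability tending to one,*

$$T^{-1/4-\epsilon}\le|\Delta_{jk}|\le T^{-1/4+\epsilon}\qquad\text{for all } j,k.$$

The proof is given in Appendix D.

## 4 A Corrected Likelihood

Identity (2) suggests removing the ripple. Let $\widetilde W$ be obtained by maximizing, subject to (3),

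$$\widetilde L(W,\theta)=L(W,\theta)-\frac1T\sum_{i,j}\xi(w_j^\top X_i/h),$$

and put $\widetilde\Delta=\widetilde WA_0-I$. For a given $W$ the optimal weights are unchanged, so in an alternating algorithm only the update of $W$ has to be modified.

**Theorem 4.1.** *Suppose $\rho$ is fixed and $0<\alpha<1/4$. Let $\omega^2=\rho^4\int_0^1\xi''(x)^2dx$. Then the vectors $\sqrt T(\widetilde\Delta_{jk},\widetilde\Delta_{kj})^\top$, $j<k$, converge jointly to independent centered normal vectors with covariances*

$$\mathcal I_{jk}^{-1}+\omega^2\,\mathcal I_{jk}^{-1}\operatorname{diag}(J_j,J_k)\,\mathcal I_{jk}^{-1}.$$

The proof is given in Appendix E. Some loss remains because the normalized kernel $\phi_\rho/\Theta_\rho$ reproduces constants but not linear functions. Unlike the loss in Theorem 3.1, it does not grow as knots are added.

## 5 Size of the Effect

To leading order in $\eta$ we have $h\lambda_T=2\sqrt2\,\pi\eta$ and $\omega^2=32\pi^4\rho^4\eta^2$. Table 1 evaluates these expressions.

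Table 1: *Constants in Theorems 3.1 and 4.1.*

| $\rho$ | $\eta$ | $h\lambda_T$ | $\omega^2$ |
|---|---|---|---|
| 1/2 | $7.2\times10^{-3}$ | $6.4\times10^{-2}$ | $1.0\times10^{-2}$ |
| 2/3 | $1.5\times10^{-4}$ | $1.4\times10^{-3}$ | $1.5\times10^{-5}$ |
| 1 | $2.7\times10^{-9}$ | $2.4\times10^{-8}$ | $2.2\times10^{-14}$ |

When $J_j=J_k=J$, the ripple multiplies the variances along the two principal directions by $1+\lambda_T^2/(J\pm1)$. For $\rho=1/2$ and $h=0.05$ we get $\lambda_T^2\approx1.6$. For $\rho=2/3$, $\lambda_T$ reaches one only when $h$ is about $10^{-3}$. Hence the failure of that rule is asymptotic, and the formula predicts almost no loss on coarse grids.

## 6 Conclusion and Discussions

Under the conditions of Section 3 and for $\alpha<1/4$, efficient separation requires $\sigma/h$ to grow at least like $\{\log(1/h)/(2\pi^2)\}^{1/2}$, and Corollary 3.2 gives the exact condition. At a fixed ratio the error is $T^{-1/2+\min(\alpha,1/4)+o(1)}$ for every $\alpha\in(0,1/2)$ other than $1/4$.

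Our results concern global maximizers and deterministic equally spaced knots. We have not treated knots chosen from the data, the case $\alpha=1/4$, or the limit law of the diagonal of $\Delta$. Theorem 3.3 determines the exponent but leaves logarithmic factors open. Identity (2) holds equally for regression residuals, so a similar threshold may govern the regression models in which this sieve is used.

## Appendix A: Proof of Theorem 2.1 in Section 2

*Proof.* By periodicity,

$$\int\frac{\phi_\rho(x-k)}{\Theta_\rho(x)}\,dx=\int_0^1\frac{\sum_n\phi_\rho(x+n)}{\Theta_\rho(x)}\,dx=1, \tag{4}$$

so $g_\theta$ is a density. Since $\int f\log(f/g_\theta)\ge0$, we get $\int f\log(f/f_\theta)\ge-\int f(y)\xi(y/h)\,dy$. The right side tends to $-\bar\xi$ by the Riemann–Lebesgue lemma. Jensen's inequality gives $\bar\xi<0$, because $\Theta_\rho$ is nonconstant with mean one. □

## Appendix B: Preliminary Results

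We write $x\lesssim y$, or $x=O^*(y)$, if for every $\epsilon>0$ we have $|x|\le T^\epsilon y$ for large $T$. For random $x$ this is required with probability tending to one. A quantity is *negligible* if it is $O(T^{-M})$ for every $M$. Constants $C,c>0$ may change from line to line.

Let $P$ and $P_T$ be the law and the empirical law of $S$, and let $p=\prod_jp_j$. Put $B=WA_0$, with rows $b_j^\top$, and let $e_j$ be the $j$th unit vector. Both $B$ and $B^{-1}$ are bounded. Define

$$a=\max(\eta,h),\qquad\text{so that}\qquad a/h\asymp1+\lambda_T .$$

Every derivative of $\xi$ of fixed order is $O(\eta)$.

By Condition 1, $\ell_j'(y)=-E(y-u_j\mid s_j=y)/\tau_j^2$ grows linearly, and the higher derivatives of $\ell_j$ are bounded. The density $p_b$ of $b^\top S$ is smooth in $(b,y)$, and its derivatives have Gaussian tails, uniformly over the possible rows $b$. With probability tending to one, $\max_i|S_i|\le C\sqrt{\log T}$. The event $|S|>R$ contributes negligibly to the expectations below, so we restrict to $|S|\le R$ when convenient.

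Two standard facts are used repeatedly.

**(F1)** Let $\chi$ be bounded and 1-periodic with mean zero, and let $g$ have integrable derivatives of all orders. Then $\int\chi(y/h)g(y)\,dy$ is negligible. This follows by repeated integration by parts.

**(F2)** Let a class of functions be indexed by a bounded subset of $\mathbb R^n$, $n\le T$, and be Lipschitz in the index with constant $T^C$. If its members are bounded by $K$ and have $L^2(P)$ norm at most $v$, then
$$\sup|(P_T-P)g|\lesssim v\sqrt{n/T}+Kn/T+T^{-2}.$$
This follows from Bernstein's inequality on a net of polynomially small mesh.

Let $\nu_j$ be the density of $u_j+(\tau_j^2-\sigma^2)^{1/2}z_j$, so that $p_j=\nu_j*\phi_\sigma$. Define

$$f_j^\circ(y)=\sum_{k\in\mathbb Z}h\nu_j(kh)\phi_\sigma(y-kh),\qquad \Gamma_j=f_j^\circ/p_j .$$

**Lemma B.1.**

(i) *We have $C^{-1}\le\Gamma_j\le C$ and*

$$\log\Gamma_j(y)=\xi(y/h)+h\rho^2\xi'(y/h)\ell_j'(y)+h^2r_j(y,y/h). \tag{5}$$

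*Here $r_j$ is 1-periodic in its second argument, and $r_j$ and each of its partial derivatives are $\lesssim(1+|y|)^C$.*

(ii) *Uniformly over probability vectors $\theta$ on the knots,*

$$\int y^n\frac{f_\theta}{\Gamma_j}-\int y^nf_\theta\lesssim h^2\quad(0\le n\le3),\qquad \int\frac{f_\theta}{\Gamma_j}-1\lesssim h^2\big\|\sqrt{f_\theta}-\sqrt{f_j^\circ}\big\|_2+h^4 .$$

(iii) *Uniformly over the possible rows $b$, $E\log\Gamma_j(b^\top S)-E\log\Gamma_j(s_j)\lesssim h^2|b-e_j|+h^4$.*

(iv) *For large $T$ there is a $\theta^\circ$ satisfying (3) such that $f_{\theta_j^\circ}/f_j^\circ-1$ is negligible on $|y|\le C\sqrt{\log T}$, for every fixed $C$.*

*Proof.* (i) Condition on $u_j$, multiply the two Gaussian densities in each term of $f_j^\circ$, and sum over $k$. This gives $\Gamma_j(y)=F(y,y/h)$, where

$$F(y,x)=E\left[\Theta_{\tilde\rho}\big(x-\rho^2h(y-u_j)/\tau_j^2\big)\,\middle|\,s_j=y\right],\qquad \tilde\rho^2=\rho^2(1-\sigma^2/\tau_j^2).$$

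Since $\tilde\rho\ge\rho_0/2$ for large $T$, the function $F$ is bounded above and below.

If $\rho>\log T$, then $F-1$, $\rho^2\xi$ and their derivatives are negligible multiples of $(1+|y|)^C$, and (i)–(iii) are immediate. So assume $\rho\le\log T$. Then $\Theta_{\tilde\rho}-\Theta_\rho$ and its derivatives are $\lesssim h^2$. The conditional law of $u_j$ is an exponential tilt of a law with bounded support, so it may be differentiated in $y$ with bounded factors. Taylor's formula gives

$$F(y,x)/\Theta_\rho(x)=1+h\rho^2\xi'(x)\ell_j'(y)+h^2\tilde r(y,x), \tag{6}$$

where $\tilde r$ obeys the bounds claimed for $r_j$. The left side stays in a compact subset of $(0,\infty)$. Hence its logarithm and its reciprocal have corresponding expansions, and (5) follows.

(ii) Define

$$d_n(u)=\int(u+hx)^n\phi_\rho(x)\{F(u+hx,x)^{-1}-1\}\,dx .$$

By periodicity, the first difference in (ii) equals $\sum_k\theta_kd_n(\mu_k)$. Expand $d_n$ in powers of $h$ using (6). The term of order zero vanishes by (4). The terms of order $h$ are multiples of $\int x\phi_\rho(\Theta_\rho^{-1}-1)$ and $\int\phi_\rho\xi'/\Theta_\rho$, and both vanish by parity. Hence $d_n$ and its derivatives are $\lesssim h^2(1+|u|)^C$, which proves the first bound.

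The bound on $d_0''$ gives $\sum_k\theta_kd_0(\mu_k)=\int f_\theta d_0+O^*(h^4)$. The same holds for the weights $h\nu_j(kh)$ of $f_j^\circ$. These sum to one up to a negligible error, by Poisson summation, and $\int f_j^\circ/\Gamma_j=1$. Therefore $\int f_j^\circ d_0\lesssim h^4$, and

$$\int f_\theta/\Gamma_j-1=\int(f_\theta-f_j^\circ)d_0+O^*(h^4).$$

The Cauchy–Schwarz inequality gives the second bound.

(iii) By (5) and (F1), $E\log\Gamma_j(b^\top S)$ equals $\bar\xi+h^2\int r_j(y,y/h)p_b(y)\,dy$ up to a negligible error. Now use the smoothness of $p_b$ in $b$.

(iv) The density $\nu_j$ has mean zero, variance $1-\sigma^2$ and third moment $\gamma_j$. By Poisson summation and its Gaussian tails, the weights $h\nu_j(\mu_k)$, $|\mu_k|\le R$, reproduce each of its moments up to a negligible error. The Gram matrix of $1,u,u^2$ under $\nu_j$ is uniformly nonsingular. Multiplying the weights by $1+c_0+c_1\mu_k+c_2\mu_k^2$, with suitable negligible coefficients, therefore makes the total mass and the first two moments exact. The third moments remain positive and strictly ordered. Finally, the omitted terms of $f_j^\circ$ are negligible, while $f_j^\circ\ge T^{-C'}$ on the stated range. □

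For a pair $(W,\theta)$ define

$$q(s)=|\det B|\prod_j\frac{f_{\theta_j}}{\Gamma_j}(b_j^\top s),\qquad H^2=\int(\sqrt q-\sqrt p)^2,\qquad \Xi_j(b)=P_T\log\Gamma_j(b^\top S).$$

Then, exactly,

$$L(W,\theta)=\log|\det W_0|+P_T\log q+\sum_j\Xi_j(b_j). \tag{7}$$

The next lemma is a likelihood ratio bound of the kind used by Wong and Shen (1995).

**Lemma B.2.** *Uniformly in $(W,\theta)$, $P_T\log(q/p)\le\int q-1-H^2+O^*\{(Th)^{-1}\}$.*

*Proof.* For any fixed nonnegative integrable $q$,

$$E\sqrt{(q/p)(S)}=1+\tfrac12\left(\textstyle\int q-1-H^2\right)\le\exp\left\{\tfrac12\left(\textstyle\int q-1-H^2\right)\right\}.$$

By Markov's inequality, $P_T\log(q/p)$ exceeds $\int q-1-H^2+2x/T$ with probability at most $e^{-x}$.

Every $q$ in our class has negligible mass outside a ball of radius $CR$. On that ball it is Lipschitz in $(B,\theta)$ with constant $T^C$. Take a sufficiently fine polynomial net of parameters, add $T^{-3}$ to each resulting function, and restrict it to the ball. This gives a family of log-cardinality $\lesssim1/h$ in which every $q$ has a majorant $\bar q$ on the ball with $\int|\bar q-q|\le T^{-2}$. Replacing $q$ by $\bar q$ changes $\int q$ and $H^2$ by $O(T^{-1})$. A union bound completes the proof. □

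**Lemma B.3.** *Let $\widehat f_j=f_{\widehat\theta_j}$ and $\delta=(Th)^{-1/2}+a^{1/2}T^{-1/4}+h^2$. Then*

$$\mathcal D:=|\Delta|+\sum_j\big\|\sqrt{\widehat f_j}-\sqrt{f_j^\circ}\big\|_2\lesssim\delta,$$

*and the third moment $\widehat\gamma_j$ of $\widehat f_j$ tends to $\gamma_j$ in probability.*

*Proof.* Evaluate $B$, $q$ and $H$ at the maximizer. By (5), $\log\Gamma_j(b^\top S)\lesssim a$ on $|S|\le R$. So (F2) gives $\Xi_j-E\Xi_j\lesssim aT^{-1/2}$ uniformly. Combine $L(\widehat W,\widehat\theta)\ge L(W_0,\theta^\circ)$ with (7) and Lemmas B.1 and B.2 to obtain

$$H^2\lesssim h^2\mathcal D+\delta^2. \tag{8}$$

As $\mathcal D$ is bounded, $\bar H=H+h^2$ tends to zero at a polynomial rate.

Now compare the moments of $y=Bs$ under $q$ and under $p$. Those of degree at most three differ by $O^*(H)$, by the Cauchy–Schwarz inequality. Under $q$, the density of $y$ is $\prod_j\widehat f_j/\Gamma_j$. Hence (3) and Lemma B.1(ii) give

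$$BB^\top=I+O^*(\bar H),\qquad K_{jkl}:=\sum_n\gamma_nB_{jn}B_{kn}B_{ln}=\widehat\gamma_j1_{\{j=k=l\}}+O^*(\bar H).$$

Computing $\sum_{k,l}K_{jkl}K_{j'kl}$ from both expressions for $K$ yields

$$B\operatorname{diag}(\gamma_j^2)B^\top=\operatorname{diag}(\widehat\gamma_j^2)+O^*(\bar H).$$

The matrix $B$ is within $O^*(\bar H)$ of an orthogonal matrix, and both sequences $\gamma_j$ and $\widehat\gamma_j$ are nonnegative and ordered. Weyl's inequality thus gives $\widehat\gamma_j=\gamma_j+O^*(\bar H)$. It follows that $B_{jk}(\gamma_k^2-\gamma_j^2)\lesssim\bar H$. So $B_{jk}\lesssim\bar H$ for $j\ne k$, and $B_{jj}=\pm1+O^*(\bar H)$. The sign is positive because $\widehat\gamma_j=\gamma_jB_{jj}^3+O^*(\bar H)$. Thus $|\Delta|\lesssim\bar H$.

The density of $BS$ is within Hellinger distance $C|\Delta|$ of $p$. Hence $\prod_j\widehat f_j/\Gamma_j$ is within $O^*(\bar H)$ of $p$. Hellinger distance decreases under marginalization, each factor has mass $1+O^*(h^2)$, and $\Gamma_j$ is bounded. Therefore $\mathcal D\lesssim\bar H$. With (8) this gives $\mathcal D^2\lesssim h^2\mathcal D+\delta^2$, and so $\mathcal D\lesssim\delta$. □

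## Appendix C: Proof of Theorem 3.1 in Section 3

*Proof.* Since $\alpha<1/4$ and $h\le a\le1$, there is a $c>0$ such that

$$\delta\le T^{-c}\min(h,\,a\sqrt h). \tag{9}$$

Let $\psi_j^\circ=(\log f_j^\circ)'$. Differentiating (5) gives

$$\psi_j^\circ(y)=\ell_j'(y)+h^{-1}\xi'(y/h)+\rho^2\xi''(y/h)\ell_j'(y)+O^*\{h(1+|y|)^C\}. \tag{10}$$

On $|y|\le2R$, it also gives $\psi_j^\circ\lesssim a/h$ and $(\psi_j^\circ)'\lesssim a/h^2$.

*Step 1: the fitted score.* We bound a regularized score by the Hellinger distance, following an idea of Jiang and Zhang (2009). Let $t=T^{-M}$ for a large fixed $M\ge4$, and put $\psi_f=f'/(f+t)$.

For a mixture $f$, let $V=(y-\mu)/\sigma$, where $\mu$ has the posterior distribution of the knot given $y$. Then $\sigma^nf^{(n)}(y)/f(y)$ is the mean of a polynomial in $V$ of degree $n$, and $Ee^{V^2/2}=\{\sqrt{2\pi}\sigma f(y)\}^{-1}$. Hence

$$|f^{(n)}|\le C_n\sigma^{-n}f\,\{1+\log(1/(\sqrt{2\pi}\sigma f))\}^{n/2}\lesssim h^{-n}(f+t).$$

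In particular $\psi_f\lesssim1/h$. The final bound also holds for $f_j^\circ$.

Suppose $f=f_\theta$ satisfies $\|\sqrt f-\sqrt{f_j^\circ}\|_2\lesssim\delta$, and set $w=\sqrt{f+t}-\sqrt{f_j^\circ+t}$. Then $\|w\|_2\lesssim\delta$. Also $\|w^{(n)}\|_2\lesssim h^{-n}$, by the last display on $|y|\le2R$ and by Gaussian decay elsewhere. Plancherel's theorem and Hölder's inequality give

$$\|w'\|_2\le\|w\|_2^{1-1/n}\|w^{(n)}\|_2^{1/n}\qquad\text{for every }n.$$

As $\delta\ge T^{-1}$, it follows that $\|w'\|_2\lesssim\delta/h$. Now

$$(\psi_f-\psi_{f_j^\circ})\sqrt{f_j^\circ+t}=2w'-\psi_fw,$$

and

$$\int(\psi_{f_j^\circ}-\psi_j^\circ)^2f_j^\circ\le\sqrt t\int(\psi_j^\circ)^2\sqrt{f_j^\circ}\lesssim\sqrt t/h^2 .$$

Since $p_j\le Cf_j^\circ$, we conclude that

$$\|\psi_f-\psi_j^\circ\|_{L^2(p_j)}\lesssim\delta/h. \tag{11}$$

By Lemma B.3, this applies to $\widehat\psi_j=\psi_{\widehat f_j}$.

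*Step 2: the likelihood equations.* Write $Y=(I+\Delta)S$. By Lemma B.3, with probability tending to one $\widehat W$ is an interior point and the inequalities on third moments in (3) are strict. So $\widehat\theta_j$ may be moved toward $\theta_j^\circ$, and optimality gives $P_T(f_{\theta_j^\circ}/\widehat f_j)(Y_j)\le1$. It follows that $\widehat f_j(Y_{ij})\ge T^{-C}$ for all $i$, with $C$ independent of $M$. For large $M$, the functions $\widehat\psi_j$ and $\widehat f_j'/\widehat f_j$ therefore differ by at most $T^{-1}$ at the data.

For $j\ne k$, adding a multiple of row $k$ of $\widehat W$ to row $j$ preserves the determinant. Differentiating in that direction gives

$$P_T\{\widehat\psi_j(Y_j)Y_k\}\lesssim T^{-1}. \tag{12}$$

This is an estimating equation of the form studied by Amari and Cardoso (1997).

*Step 3: the random part.* Consider all $(B,\theta)$ within the bounds of Lemma B.3. On $|y|\le2R$ the density of $BS$ is at most $2p(y)$. Thus the functions $(\psi_{f_{\theta_j}}-\psi_j^\circ)(Y_j)Y_k$ are $\lesssim1/h$, and by (11) their $L^2(P)$ norms are $\lesssim\delta/h$. Their index has dimension $\lesssim1/h$. By (F2), the supremum of $|P_T-P|$ over them is

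$$\lesssim(\delta/h)(Th)^{-1/2}+(Th^2)^{-1}.$$

The functions $\psi_j^\circ(Y_j)Y_k-\psi_j^\circ(s_j)s_k$ are $\lesssim\delta a/h^2$, and their index has fixed dimension. For them the supremum is $\lesssim\delta a/(h^2\sqrt T)$.

By (9) and $\alpha<1/4$, both suprema are $o_p\{a/(h\sqrt T)\}$. As $P\{\psi_j^\circ(s_j)s_k\}=0$, we get

$$(P_T-P)\{\widehat\psi_j(Y_j)Y_k\}=P_T\{\psi_j^\circ(s_j)s_k\}+o_p\{a/(h\sqrt T)\}. \tag{13}$$

Here and below, $P$ and $E$ treat the estimated quantities as fixed.

*Step 4: the mean.* Write $B=I+\Delta=D+\Delta^o$, where $D$ is the diagonal part. Then

$$B^{-1}=D^{-1}-\Delta^o+O(|\Delta||\Delta^o|),\qquad \det B=\{1+O(|\Delta^o|^2)\}\det D .$$

Let $p_D$ be the density of $DS$. On $|y|\le2R$, the density of $Y$ equals

$$p_D(y)-p(y)\sum_{l\ne n}\Delta_{ln}\ell_l'(y_l)y_n+O^*(\delta|\Delta^o|)\,p(y).$$

Multiply by $\widehat\psi_j(y_j)y_k$ and integrate. The first term contributes zero, by independence and centering. Since $Es_n=E\ell_l'(s_l)=0$, only $(l,n)=(j,k)$ and $(k,j)$ contribute to the sum. The remainder is $\lesssim\delta|\Delta^o|a/h$, which is $o_p(|\Delta^o|)$ by (9). Using $E\{s_k\ell_k'(s_k)\}=-1$, we obtain, up to a negligible error,

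$$P\{\widehat\psi_j(Y_j)Y_k\}=-\Delta_{jk}E\{\widehat\psi_j(s_j)\ell_j'(s_j)\}+\Delta_{kj}E\{\widehat\psi_j(s_j)s_j\}+o_p(|\Delta^o|).$$

By (9) and (11), $\widehat\psi_j$ may be replaced by $\psi_j^\circ=\ell_j'+(\log\Gamma_j)'$ in these two expectations. For $g(y)=y$ or $g=\ell_j'$, relation (5) and (F1) give

$$\int(\log\Gamma_j)'gp_j=-\int(\log\Gamma_j)(gp_j)'\to0 .$$

So the two expectations tend to $J_j$ and $-1$. Together with (12) and (13), this yields

$$J_j\Delta_{jk}+\Delta_{kj}=P_T\{\psi_j^\circ(s_j)s_k\}+o_p\{a/(h\sqrt T)\}+o_p(|\Delta^o|). \tag{14}$$

*Step 5: the limit.* Since $\rho^2\eta\le C\sqrt\eta=o(a/h)$, the last two terms of (10) have $L^2(p_j)$ norm $o(a/h)$. Their products with $s_k$ are centered. Hence the first term on the right of (14) may be replaced by $T^{-1/2}Z_{jk}$, where

$$Z_{jk}=T^{-1/2}\sum_i\{\ell_j'(s_{ij})+h^{-1}\xi'(s_{ij}/h)\}s_{ik}.$$

By (F1) and independence, up to negligible errors,

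$$\operatorname{var}(Z_{jk})=J_j+\lambda_T^2,\qquad \operatorname{cov}(Z_{jk},Z_{kj})=1,$$

and the covariances between different unordered pairs vanish. Lyapunov's theorem applies because $h^{-1}\|\xi'\|_\infty\le C\lambda_T$.

The matrices $\mathcal I_{jk}$ are invertible, so (14) first gives $|\Delta^o|=O_p\{a/(h\sqrt T)\}$ and then

$$\sqrt T(\Delta_{jk},\Delta_{kj})^\top=\mathcal I_{jk}^{-1}(Z_{jk},Z_{kj})^\top+o_p(1+\lambda_T).$$

Finally, $\mathcal I_{jk}^{-1}(\mathcal I_{jk}+\lambda_T^2I)\mathcal I_{jk}^{-1}=V_{jk}$, and the eigenvalues of $V_{jk}$ have order $1+\lambda_T^2$. □

## Appendix D: Proof of Theorem 3.3 in Section 3

Here $\rho$ is fixed. Define

$$G(b)=T^{-1/2}\sum_i\{\xi(b^\top S_i/h)-\bar\xi\},\qquad v=\int_0^1(\xi-\bar\xi)^2>0 .$$

**Lemma D.1.** *Let $1/5\le\beta_l<\alpha$, and let $\mathcal B$ be the box centered at $e_j$ with half-widths $T^{-\beta_1},\ldots,T^{-\beta_m}$. Then*

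$$\max_{b\in\mathcal B}G(b)=\Big\{2v\log T\sum_l(\alpha-\beta_l)\Big\}^{1/2}\{1+o_p(1)\}.$$

*Proof.* By (F1), the summands have mean zero and variance $v$ up to negligible errors. By (F1) and (F2), $\sup_{\mathcal B}|\nabla G|\lesssim1/h$. So the maximum is within $o_p(1)$ of the maximum over a grid of mesh $hT^{-\epsilon}$. That grid has $O(T^{\sum_l(\alpha-\beta_l+\epsilon)})$ points. The summands are bounded, so Bernstein's inequality and a union bound give the upper bound on letting $\epsilon\downarrow0$.

For the lower bound, use a grid of mesh $hT^\epsilon$, with $n_T\asymp T^{\sum_l(\alpha-\beta_l-\epsilon)}$ points. Expand $\xi-\bar\xi$ in its Fourier series. Frequencies above $T^{1/8}$ contribute negligibly, because $\xi$ is smooth. For distinct grid points $b,b'$ and $0<|n|,|n'|\le T^{1/8}$, we have

$$|nb+n'b'|\ge hT^\epsilon .$$

For $n'=-n$ this follows from the mesh. Otherwise the left side exceeds $1/2$, since $b$ and $b'$ are within $CT^{-1/5}$ of $e_j$. Condition 1 gives $|Ee^{i\zeta^\top S}|\le e^{-c|\zeta|^2}$ for all $\zeta$. Hence the covariance of the summands at $b$ and $b'$ is negligible.

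We now compare with independent normal variables through a smooth maximum, as in Chernozhukov et al. (2013). With $\kappa=\log T$, let $\Phi(x)=\kappa^{-1}\log\sum_be^{\kappa x_b}$. This differs from $\max_bx_b$ by $O(1)$. The absolute sums of its first, second and third partial derivatives are at most $1$, $2\kappa$ and $6\kappa^2$.

Replace the $T$ vectors of summands, one at a time, by vectors of independent $N(0,v)$ variables. The first two moments agree up to negligible errors. By Taylor's formula, $E\Phi$ changes in total by $O\{\kappa^2T^{-1/2}(\log T)^{3/2}\}=o(1)$. So the expected maximum of $G$ over the grid is $(2v\log n_T)^{1/2}\{1+o(1)\}$. Changing one observation changes this maximum by $O(T^{-1/2})$, so its variance is bounded by the Efron–Stein inequality. Letting $\epsilon\downarrow0$ proves the lower bound. □

*Proof of Theorem 3.3.* For $1/4<\alpha<1/2$, Lemma B.3 gives $|\Delta|\lesssim T^{-1/4}$. This is the upper bound.

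By (5), (F1) and (F2), uniformly in $b$,

$$\Xi_j(b)=\bar\xi+T^{-1/2}G(b)+O^*(h^2+hT^{-1/2}).$$

Both $h^2$ and $(Th)^{-1}$ are polynomially smaller than $T^{-1/2}$. Put $L_0=\log|\det W_0|+P_T\log p+m\bar\xi$, and let $\widehat b_j^\top$ be the rows of $I+\Delta$. Then (7), Lemma B.1(ii) and Lemma B.2 give

$$L(\widehat W,\widehat\theta)\le L_0+T^{-1/2}\Big\{\sum_jG(\widehat b_j)+o_p(1)\Big\}.$$

Next take $\theta=\theta^\circ$ and any $B$ whose entries are within $T^{-1/4}$ of those of $I$. At the data, $q$ equals $|\det B|p(Bs)$ up to a negligible relative error. The function $B\mapsto P_T\log\{|\det B|p(BS)\}$ has gradient $O_p(T^{-1/2})$ at $I$ and Hessian $O_p(1)$ near $I$. Therefore, uniformly over these $B$,

$$L(BW_0,\theta^\circ)=L_0+T^{-1/2}\Big\{\sum_jG(b_j)+O_p(1)\Big\}.$$

Choose each row to maximize $G$, and write $\beta=\alpha-1/4$. Optimality of $\widehat W$ and Lemma D.1 imply

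$$\sum_jG(\widehat b_j)\ge(2v\log T)^{1/2}\{m\sqrt{m\beta}+o_p(1)\}. \tag{15}$$

It suffices to consider $\epsilon<\beta$. For every $\epsilon'\in(0,1/20)$, all entries of $\Delta$ are at most $T^{-1/4+\epsilon'}$ in absolute value, with probability tending to one. On the event that also $|\Delta_{jk}|\le T^{-1/4-\epsilon}$, row $j$ lies in a thinner box. Lemma D.1 then gives

$$\sum_lG(\widehat b_l)\le(2v\log T)^{1/2}\Big\{(m-1)\sqrt{m(\beta+\epsilon')}+\sqrt{m(\beta+\epsilon')-\epsilon}+o_p(1)\Big\}.$$

For small $\epsilon'$ this contradicts (15). Hence the event has probability tending to zero for each of the $m^2$ entries. □

## Appendix E: Proof of Theorem 4.1 in Section 4

*Proof.* We repeat Appendices B and C with $a$ replaced by $h$.

For $\widetilde L$, identity (7) holds with $\log\Gamma_j(y)-\xi(y/h)$ in place of $\log\Gamma_j(y)$ in the definition of $\Xi_j$. By (5) this function is $\lesssim h$ on the relevant range. By (F1), its mean still obeys Lemma B.1(iii). The function $q$ and Lemma B.2 are unchanged. Thus Lemma B.3 and (9) hold with $a=h$.

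In Appendix C, the optimality condition for the weights is unchanged. In (12)–(14), subtract $h^{-1}\xi'(y/h)$ from both $\widehat\psi_j$ and $\psi_j^\circ$. Their difference is unaffected, so (11) still applies. By (10), the new reference score is

$$\widetilde\psi_j(y)=\ell_j'(y)\{1+\rho^2\xi''(y/h)\}+O^*\{h(1+|y|)^C\}.$$

On $|y|\le2R$ it is $\lesssim1$, with derivative $\lesssim1/h$. These are the bounds used in Steps 3 and 4 when $a=h$. By (F1),

$$E\widetilde\psi_j\to0,\qquad E(\widetilde\psi_js_j)\to-1,\qquad E(\widetilde\psi_j\ell_j')\to J_j,\qquad E\widetilde\psi_j^2\to J_j(1+\omega^2).$$

Equation (14) therefore becomes

$$J_j\widetilde\Delta_{jk}+\widetilde\Delta_{kj}=P_T\{\widetilde\psi_j(s_j)s_k\}+o_p(T^{-1/2})+o_p(|\widetilde\Delta^o|).$$

By Lyapunov's theorem, the averages on the right, multiplied by $\sqrt T$, are jointly asymptotically normal. Their limiting covariance is $\mathcal I_{jk}+\omega^2\operatorname{diag}(J_j,J_k)$ within a pair and zero between pairs. Multiplying by $\mathcal I_{jk}^{-1}$ on both sides gives the stated covariance. □
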